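\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{\bf Value-Preserving Action Quantization\\ with Optimal Horizon Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Quantizing a continuous action space makes tree search possible, at some cost in optimal value. Sun, Kwon, Rivi\`ere and Murphey bound this cost by the one-step error in reachable states, multiplied by a Lipschitz constant and by the effective horizon $H=1/(1-\gamma)$. We prove a bound that contains theirs and accounts for cancellation between time steps. It splits the one-step error into three parts, which accumulate at the rates $H$, $\sqrt H$ and $\min\{6\sqrt n,\sqrt H\}$, where $n$ is the state dimension. For smooth stochastic systems with an action grid of resolution $\delta$, the first-order loss drops from $HL\delta$ to $\sqrt H L\delta$, where $L$ is the standard Lipschitz bound on the value function. If the system is deterministic or the noise is additive, it drops to $\sqrt n L\delta$, and the factor $H$ multiplies only terms of order $\delta^2$. These results need no controllability, no small time step, and no differentiability of the value function. A matching lower bound, valid for all state-dependent quantizers, determines the minimax loss with $K$ actions for nonexpansive affine systems, up to a factor that depends only on the action dimension. We also show that the codebook with the smallest reachability error can lose a factor of order $H$ more value than another codebook of the same size.
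\end{abstract}

\section{Introduction}

A planner that searches over $K$ quantized actions can look further ahead when $K$ is small. The smallest usable $K$ depends on how much optimal value is lost by discarding the remaining actions. Sun, Kwon, Rivi\`ere and Murphey~\cite{sun} recently bounded this loss in terms of reachability. If two Markov decision processes (MDPs) differ only in their action spaces, and their sets of one-step transition laws are within Wasserstein--Hausdorff distance $B$, then
\begin{equation}\label{eq:old}
\|V_1^*-V_2^*\|_\infty\le H\,(L_r+\gamma L_V)\,B,\qquad H=\frac1{1-\gamma},
\end{equation}
where $L_r$ and $L_V$ are Lipschitz constants of the reward and of the optimal values.

However, the factor $H$ is expensive. With $d$-dimensional actions, $B$ is typically of order $K^{-1/d}$, so compensating for $H$ takes $H^d$ times as many actions. The factor arises because \eqref{eq:old} charges each step separately. A planner need not repeat its mistakes: after rounding an action in one direction, it can round a later one in the opposite direction. The difficulty is that the dynamics may meanwhile rotate the error into a direction that no action affects, and that future states are random. This raises the question studied here: \emph{Which part of the quantization error has to accumulate over the horizon?}

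We answer it by separating a systematic bias, a mismatch in the noise, and a rounding error that averages to zero over nearby codewords. Only the bias accumulates linearly. The noise mismatch accumulates like a random walk. The rounding error can be kept bounded in mean square by online vector balancing. Our contributions are the following.

\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item We prove a three-term value approximation bound that has \eqref{eq:old} as a special case (Theorem~\ref{thm:main}).
\item For smooth systems, we replace $H$ in the first-order loss by $\sqrt H$, and by $\min\{6\sqrt n,\sqrt H\}$ when the noise is additive (Theorem~\ref{thm:smooth}).
\item We determine the minimax loss of $K$-action quantizers for nonexpansive affine systems, which shows that all three rates are optimal (Theorem~\ref{thm:minimax}).
\end{enumerate}

\section{Preliminaries and Related Work}

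\subsection{Action Quantization}

We compare $\cM_i=(\cS,\cA_i,p,r,\gamma)$, $i=1,2$, where $\cS\subseteq\R^n$ is Borel and the transition laws have finite first moments. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A \emph{$K$-action quantizer} consists of Borel maps $\bar a_1,\dots,\bar a_K:\cS\to\cA_1$. It defines an MDP $\cM_2$ in which action $k$ executes $\bar a_k(s)$. The Bellman operators are
\[
(\cT_iV)(s)=\sup_{a\in\cA_i}\Big[r(s,a)+\gamma\int V(y)\,p(dy|s,a)\Big].
\]
As in the proof of \eqref{eq:old}, we assume that the optimal values satisfy $V_i^*=\cT_iV_i^*$, are $L_V$-Lipschitz, and differ by a bounded function. The last condition is automatic for bounded rewards. We fix $L_V$-Lipschitz extensions of both functions to $\R^n$. The remaining constants in \eqref{eq:old} are
\[
B=\sup_s d_{W_1}\big(\{p(\cdot|s,a)\}_{a\in\cA_1},\{p(\cdot|s,b)\}_{b\in\cA_2}\big),
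\]
where $d_{W_1}$ is the Hausdorff distance induced by $W_1$, and a number $L_r$ with $|r(s,a)-r(s,b)|\le L_rW_1(p(\cdot|s,a),p(\cdot|s,b))$. We use $L_r$ only to recover \eqref{eq:old}.

\smallskip\noindent\textbf{Related work.} The bound \eqref{eq:old} extends a deterministic lemma of Rivi\`ere, Lathrop and Chung~\cite{riviere}. Summing one-step errors is classical in approximate dynamic programming~\cite{whitt}. It also underlies bisimulation metrics that match an action with another action~\cite{taylor} or with a mixture~\cite{dealfaro}. Saldi, Linder and Y\"uksel~\cite{saldi} obtain the rate $K^{-1/d}$ for quantizing a given policy, with a lower bound of the same order in $K$. Cao and Xie~\cite{cao} study how quantization error propagates in behavior cloning under incremental stability. Miao~\cite{miao} proves a quadratic loss for scalar nondegenerate diffusions in continuous time, when the value function is twice differentiable and the action grid contains both endpoints. Here the value function is only Lipschitz, and we seek the joint dependence on $K$, $H$ and $n$.

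\subsection{Error Feedback and Vector Balancing}

In online vector balancing, vectors $v_t$ with $|v_t|\le1$ arrive one at a time and must receive signs that keep their running sum small. Independent signs give a sum of size up to $\sqrt t$. If the vectors do not depend on earlier signs, Kulkarni, Reis and Rothvoss~\cite{krr} showed that the sum can be kept $O(1)$-subgaussian. Aden-Ali~\cite{adenali} gave an explicit walk whose position is always a sum of three coupled standard Gaussian vectors. We use one step of that walk. To choose among several actions instead of two signs, we combine it with the bit-by-bit rounding of Lov\'asz, Spencer and Vesztergombi~\cite{lsv}; see~\cite{ercan} for an offline mean-preserving version of this rounding.

\smallskip\noindent\textbf{Related work.} Cancelling rounding errors over time is an old idea. It drives sigma-delta modulation~\cite{dd}, dynamic quantizers for linear time-invariant plants~\cite{azuma}, and sum-up rounding for deterministic differential equations~\cite{sager}. Square-root accumulation appears in Grammel's estimate for discretized differential inclusions~\cite{grammel}. B\'ar\'any and Grinberg~\cite{bg} bound rounding errors independently of time when all the sets of choices are known in advance. In our setting the choices are revealed along a random trajectory, and the dynamics transform the accumulated error at every step. We pass from rounding errors to values through an infimum of shifted value functions, in the spirit of inf-convolution and of Krylov's shaking of coefficients~\cite{krylov}.

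\section{Value Preservation with Error Cancellation}

\subsection{The Three-Term Value Approximation Bound}

\begin{definition}[Substitute]\label{def:sub}
Fix $s\in\cS$ and $a\in\cA_1$. A substitute for $a$ at $s$ is a random tuple $(J,b,X,Y,N)$, together with a vector $U=U(J,b)\in\R^n$ and a matrix $\Phi=\Phi(J)$ with $\|\Phi\|\le1$. The index $J$ and the action $b\in\cA_2$ take finitely many values, $X,Y,N$ take values in $\R^n$, and:
\begin{enumerate}[label=(\roman*),nosep]
\item $X\sim p(\cdot|s,a)$, and $Y\sim p(\cdot|s,b)$ given $(J,b)$;
\item $X$ and $b$ are independent given $J$;
\item $\E[U\mid J]=0$ and $\E[N\mid J,b]=0$.
\end{enumerate}
Its bias is $r(s,a)-\E\, r(s,b)+\gamma L_V\,\E|Y-X-U-N|$.
\end{definition}

The \emph{rounding error} $U$ is known once the action is chosen. The \emph{noise mismatch} $N$ has mean zero whichever action is chosen. Only the rest of $Y-X$ counts toward the bias. The index $J$ allows mixtures and can be taken constant on a first reading. The matrix $\Phi$ describes how an existing offset in the state is carried to the next step.

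\begin{definition}[Cover]\label{def:cover}
Let $\eta,\sigma,\beta,\ell,\kappa\ge0$. We say that $\cM_2$ covers $\cM_1$ with errors $(\eta,\sigma,\beta)$ and offset costs $(\ell,\kappa)$ if every pair $(s,a)$ has a substitute with
\[
\text{bias}\le\eta,\qquad \E|N|^2\le\sigma^2,\qquad |U|\le\beta,
\]
such that for every possible value of $(J,b)$ and every $e\in\R^n$,
\begin{equation}\label{eq:offset}
r(s,b)+\gamma\int V_2^*(y+\Phi e)\,p(dy|s,b)\le V_2^*(s+e)+\ell|e|+\kappa|e|^2 .
\end{equation}
\end{definition}

At $e=0$, condition \eqref{eq:offset} is the Bellman inequality. It therefore always holds with $(\ell,\kappa)=(2L_V,0)$. For the smooth systems below, $\ell$ is essentially $L_V/H$.

\begin{theorem}[Three-term value approximation bound]\label{thm:main}
If $\cM_2$ covers $\cM_1$ with errors $(\eta,\sigma,\beta)$ and offset costs $(\ell,\kappa)$, then
\begin{equation}\label{eq:main}
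\sup_{s\in\cS}\big(V_1^*(s)-V_2^*(s)\big)\le H\big(\eta+\ell\rho+\kappa\rho^2\big),
\qquad \rho=\sqrt H\,\sigma+\min\{6\sqrt n,\sqrt H\}\,\beta .
\end{equation}
\end{theorem}

The theorems are proved in the Appendix. When $\ell=L_V/H$ and $\kappa=0$, the bound reads
\[
H\eta+\sqrt H\,L_V\sigma+\min\{6\sqrt n,\sqrt H\}\,L_V\beta .
\]
To recover \eqref{eq:old}, fix $\varepsilon>0$ and choose a single $b$ whose transition law is within $B+\varepsilon$ of that of $a$. Couple $X$ and $Y$ optimally, and take $J$ constant, $\Phi=I$ and $U=N=0$. Then $\rho=0$, and the bias is at most $(L_r+\gamma L_V)(B+\varepsilon)$. Letting $\varepsilon\to0$ and exchanging the two MDPs gives \eqref{eq:old}. Thus Theorem~\ref{thm:main}, with the best choice of covers, is never weaker.

\subsection{Smooth Systems}

\begin{definition}[Smooth system]\label{def:smooth}
Let $\cS=\R^n$ and let $\cA_1\subset\R^d$ be compact and convex. The next state is an integrable vector $F(s,a,w)$, where the noise $w$ is i.i.d.\ over time. The system is smooth if the following hold for all $(s,a)$.
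\begin{enumerate}[label=(S\arabic*),nosep,leftmargin=*]
\item For each $w$, the derivative $(F_s,F_a)$ exists and is $\kappa_F$-Lipschitz in $(s,a)$.
\item $\E|F_se|^2\le\lambda^2|e|^2$ for all $e\in\R^n$, where $\lambda\ge1$ and $\gamma\lambda<1$.
\item $\|\E F_a\|\le g$ and $\E\|F_a-\E F_a\|^2\le\nu^2$.
\item The reward is bounded and $L_s$-Lipschitz in $s$, and $\nabla_ar$ is $\kappa_r$-Lipschitz in $a$.
\end{enumerate}
\end{definition}

Put $L=L_s/(1-\gamma\lambda)$. By (S2), $\E|F(s,a,w)-F(s',a,w)|\le\lambda|s-s'|$. Since $L_s+\gamma\lambda L=L$, the Bellman operator of any fixed compact action set preserves bounded $L$-Lipschitz functions. We may therefore take $L_V=L$.

\begin{definition}[Interpolating codebook]
A finite set $\cA_2\subseteq\cA_1$ is $\delta$-interpolating if every $a\in\cA_1$ is a convex combination of points of $\cA_2$ within distance $\delta$ of $a$.
\end{definition}

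For example, let $\cA_1=[0,1]^d$ and $K\ge2^d$. The uniform grid with $\lfloor K^{1/d}\rfloor$ points per axis, endpoints included, has at most $K$ points and is $\delta$-interpolating with
\begin{equation}\label{eq:grid}
\delta=\frac{\sqrt d}{\lfloor K^{1/d}\rfloor-1}\le3\sqrt d\,K^{-1/d}.
\end{equation}

\begin{theorem}[Value loss in smooth systems]\label{thm:smooth}
For a smooth system and a $\delta$-interpolating codebook,
\begin{equation}\label{eq:smooth}
\|V_1^*-V_2^*\|_\infty\le L\rho+\frac H2\Big(\kappa_r\delta^2+L\kappa_F(\delta+\rho)^2\Big)
\end{equation}
holds with $\rho=\sqrt H(g+\nu)\delta$. If $F_s$ does not depend on $w$, it holds with
\[
\rho=\big(\min\{6\sqrt n,\sqrt H\}\,g+\sqrt H\,\nu\big)\delta .
\]
\end{theorem}

In this setting $B\le(g+\nu)\delta$, so the estimate supplied by \eqref{eq:old} is $H(L_r+\gamma L)(g+\nu)\delta$. For deterministic systems, and for $F=f(s,a)+w$, we have $\nu=0$, and the first-order term of \eqref{eq:smooth} is at most $6\sqrt n\,Lg\delta$. The constant $L$ depends on $\gamma$ in both estimates; the saving is the additional factor $H$. For strongly contracting dynamics, the true $L_V$ can be far below $L$, and the cover that yields \eqref{eq:old} may be the better choice in Theorem~\ref{thm:main}.

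\subsection{Reachability Reconstruction vs.\ Value Preservation}

The bound \eqref{eq:old} suggests choosing the codebook that minimizes $B$. This can be far from optimal, even for an integrator.

\begin{corollary}\label{cor:sep}
Let $s'=s+a$ with $s\in\R$, $a\in[0,1]$ and $K\ge2$. Measure a codebook by its worst loss over bounded $L_s$-Lipschitz rewards $r(s)$, and put $L=HL_s$. The codebook that minimizes $B$ has loss at least $\gamma HL/(2K)$. The grid that includes both endpoints has loss at most $6L/(K-1)$.
\end{corollary}

Indeed, $B$ is minimized by the midpoints $(2k-1)/(2K)$, $1\le k\le K$, whose largest action is $1-1/(2K)$. Take $r(s)=L_s\min\{|s|,R\}$ and start from $0$. As $R\to\infty$, the loss tends to $L_s\sum_t t\gamma^t/(2K)=\gamma HL/(2K)$. The second claim is Theorem~\ref{thm:smooth} with $n=g=\lambda=1$ and $\nu=\kappa_F=\kappa_r=0$.

The first loss exceeds the second by a factor of at least $\gamma H/24$. The midpoints also minimize the squared next-state reconstruction cost of~\cite{sun} for uniformly distributed actions. Moreover, they attain \eqref{eq:old} in the limit, with $L_r=0$. Any improvement of that bound must therefore use more information about the codebook than $B$.

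\section{Optimal Quantization Budget}

We now allow the quantizer to depend on the dynamics and on the current state. It must be chosen before the reward, as when one codebook is reused for new tasks. Some such restriction is necessary, because a quantizer that knows the reward can simply list the optimal action.

Fix $n,d,\gamma$, constants $g,\nu,\kappa_r\ge0$ and $L_s>0$, and $\cA_1=[0,1]^d$. Let $F$ range over the dynamics satisfying (S1)--(S3) with $\kappa_F=0$, $\lambda=1$ and $F_s$ independent of $w$. We call these systems \emph{nonexpansive affine}. For them $L=HL_s$. Define
\[
\mathcal E(K)=\sup_F\ \inf_{K\text{-action quantizers}}\ \sup_{r\text{ satisfying (S4)}}\|V_1^*-V_2^*\|_\infty .
\]

\begin{theorem}[Minimax loss]\label{thm:minimax}
For $\gamma\ge1/2$, $n\ge d+2$ and $K\ge2^d$,
\begin{equation}\label{eq:minimax}
\mathcal E(K)\asymp_d L\Big(g\sqrt{\min\{n,H\}}+\nu\sqrt H\Big)K^{-1/d}+\kappa_rH\,K^{-2/d},
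\end{equation}
where $\asymp_d$ means that the ratio lies between positive constants depending only on $d$. The fixed grid \eqref{eq:grid} attains the upper bound.
\end{theorem}

The three terms correspond to $\beta$, $\sigma$ and $\eta$. Taking $d=1$ shows that none of the three rates in Theorem~\ref{thm:main} can be lowered by more than a universal factor. If $\kappa_F>0$ is allowed, the upper bound gains only a term of order $K^{-2/d}$, so \eqref{eq:minimax} still holds for all sufficiently large $K$ when $g+\nu>0$.

For example, let $\nu=\kappa_r=0$. Then a small loss $\varepsilon$ requires, and is achieved by, on the order of $(Lg\sqrt{\min\{n,H\}}/\varepsilon)^d$ actions. The budget certified by \eqref{eq:old} is of order $(LgH/\varepsilon)^d$.

\section{Discussion}

The reachability error of~\cite{sun} treats all one-step mismatches alike, while their effects on value differ by up to a factor of $H$. Our results suggest that a quantizer should first keep the extreme reachable outcomes, since a missing extreme produces a bias that cannot be cancelled. Gaps between codewords are much cheaper.

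These results concern optimal values. They do not bound the search depth needed to find a good plan, and we report no experiments. Theorem~\ref{thm:smooth} does not cover dynamics with nonsmooth contacts; Theorem~\ref{thm:main} still applies when the values are Lipschitz, but it may give no gain. We have not determined whether the term involving $\kappa_F$ in \eqref{eq:smooth} is sharp.

\section*{APPENDIX}

\subsection*{Proof of the three-term value approximation bound}

We first construct a family of random offsets, bounded in mean square, that is preserved both by linear contractions and by unbiased rounding. We then use it to build an approximate supersolution of the Bellman equation of $\cM_1$.

\begin{definition}[Admissible array]
A random triple $(G_1,G_2,G_3)$ of vectors in $\R^n$ is balanced if each $G_i$ is standard Gaussian and the triple has the same law as its negative. An array $G=(G_{ji})_{j\ge1,\,1\le i\le3}$ is admissible if, for every $j$, its $j$th triple is balanced conditionally on all triples of index greater than $j$. For a fixed $\beta\ge0$, put
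\[
Z(G)=2\beta\sum_{j\ge1}2^{-j}(G_{j1}+G_{j2}+G_{j3}).
\]
\end{definition}

By Minkowski's inequality, $(\E|Z(G)|^2)^{1/2}\le6\sqrt n\,\beta$. Mixtures of balanced laws are balanced. If $\xi,\xi'$ are independent standard Gaussian vectors, the three vectors $\cos(2\pi i/3)\xi+\sin(2\pi i/3)\xi'$ form a balanced triple with sum zero. Independent copies of this triple form an admissible array $G^0$ with $Z(G^0)=0$.

The next lemma is due to Aden-Ali~\cite[Propositions~4 and~5, Lemma~6]{adenali}. We reproduce the argument, adding a symmetrization.

\begin{lemma}[Gaussian triplet step]\label{lem:triplet}
Let $(G_i)_{i\le3}$ be balanced and $|v|\le1$. From the triple and fresh randomness one can draw $\epsilon_i\in\{-1,0,1\}$ such that $(G_i+\epsilon_iv)_{i\le3}$ is balanced and $\epsilon=\epsilon_1+\epsilon_2+\epsilon_3$ is uniform on $\{-1,1\}$.
\end{lemma}

\noindent\emph{Proof.} Let $\varphi$ be the standard Gaussian density. Given the triple, set
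\[
p_i^\pm=\tfrac13\min\{1,\varphi(G_i\pm v)/\varphi(G_i)\},\qquad t_i=p_i^++p_i^-,\qquad t=\tfrac12(t_1+t_2+t_3-1).
\]
The two density ratios have product $\exp(-|v|^2)\ge1/4$, so their sum is at least $1$. Hence $1/3\le t_i\le2/3$, which gives $0\le t\le t_i$. Also $\sum_ip_i^\pm=2t+1-\sum_ip_i^\mp\ge t$. It follows that the intervals
\[
\big[\,t-\min\{t,p_i^-\},\ \min\{t,p_i^+\}\,\big],\qquad i=1,2,3,
\]
are nonempty, that their left endpoints sum to at most $2t$, and that their right endpoints sum to at least $t$. On the segment from the vector of left endpoints to the vector of right endpoints, take the first point $(m_i)$ with $t\le\sum_im_i\le2t$. Lay half-open arcs of lengths $m_i$ end to end on a circle of length $t$. They cover each point once or twice.

With probability $t$, choose a uniform point of the circle, and set $\epsilon_i=1$ if it lies in arc $i$ and $\epsilon_i=-1$ otherwise. For each $i$, with probability $p_i^+-m_i$ set $\epsilon_i=1$ and the other two to zero, and with probability $p_i^--t+m_i$ set $\epsilon_i=-1$ and the other two to zero. These probabilities sum to $t+\sum_i(t_i-t)=1$. In every case $\epsilon=\pm1$, and $\epsilon_i=\pm1$ with probability $p_i^\pm$. Thus each $G_i$ makes a Metropolis step, which preserves $\varphi$ by detailed balance.

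Finally, with probability $1/2$ apply this rule to $(-G_i)_i$ instead and negate its output. This leaves the probabilities $p_i^\pm$ unchanged. It makes the joint law of $(G_i,\epsilon_i)_{i\le3}$ symmetric, which proves the remaining claims.\done

\begin{lemma}[Contraction and rounding]\label{lem:round}
Let $G$ be admissible and $\|\Phi\|\le1$. Let $q$ be a finite probability vector with dyadic rational entries, and let $|u_k|\le\beta$ satisfy $\sum_kq_ku_k=0$. From $G$ and fresh randomness one can draw an index $I\sim q$ and an admissible array $G'$ with
\[
Z(G')=\Phi Z(G)+u_I .
\]
\end{lemma}

\noindent\emph{Proof.} The case $\beta=0$ is trivial, so let $\beta>0$. Take $G^0$ independent of $G$ and set
\[
\widetilde G_{ji}=\Phi G_{ji}+(\mathrm{Id}-\Phi\Phi^\top)^{1/2}G^0_{ji}.
\]
Given the triples of index greater than $j$ in both $G$ and $G^0$, their $j$th triples are independent and balanced. The $j$th triple of $\widetilde G$ is then balanced as well. So $\widetilde G$ is admissible, and $Z(\widetilde G)=\Phi Z(G)$.

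Choose $m$ such that $2^mq$ is integral. Starting from $\widetilde G$ and $q$, process the levels $j=m,\dots,1$. On entering level $j$, the vector $2^jq$ is integral with even sum. Pair its odd entries by a fixed rule. For each pair $(k,k')$ in turn, apply the rule of Lemma~\ref{lem:triplet} to the current $j$th triple with $v=(u_k-u_{k'})/(2\beta)$, and update
\[
q_k\leftarrow q_k+2^{-j}\epsilon,\qquad q_{k'}\leftarrow q_{k'}-2^{-j}\epsilon .
\]
The weights remain a probability vector, and $2^{j-1}q$ is integral at the end of the level. Each update changes both $Z$ and $\sum_kq_ku_k$ by $2^{-j}\epsilon(u_k-u_{k'})$. After level $1$ the weights are concentrated on one index $I$, and the final array $G'$ satisfies $Z(G')=Z(\widetilde G)+u_I$.

To check the laws, let $\mathcal F_j$ be generated by the triples of $\widetilde G$ of index greater than $j$ and by the fresh randomness used at those levels. The $j$th triple of $\widetilde G$ is balanced given $\mathcal F_j$, and all pairs used at level $j$ are $\mathcal F_j$-measurable. Apply Lemma~\ref{lem:triplet} conditionally on $\mathcal F_j$ to these pairs in succession. It shows that the $j$th triple stays balanced and that each $\epsilon$ has mean zero. The higher triples of $G'$ are $\mathcal F_j$-measurable, so $G'$ is admissible. The expected weights never change, so $I$ has the original law $q$.\done

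Write $V=V_2^*$. For $c>0$ and $x\in\R^n$, define
\begin{equation}\label{eq:envelope}
\widehat V_c(x)=\inf_{(G,M)}\Big\{\E\,V\big(x+Z(G)+M\big)+c\,\E|M|^2\Big\}.
\end{equation}
The infimum is over all joint laws of an admissible array $G$ and a square-integrable vector $M$. As an infimum of $L_V$-Lipschitz functions, $\widehat V_c$ is $L_V$-Lipschitz. It satisfies
\begin{equation}\label{eq:sandwich}
V-6\sqrt n\,\beta L_V-\frac{L_V^2}{4c}\le\widehat V_c\le V.
\end{equation}
The lower bound follows from the Lipschitz property of $V$, and the upper bound from the choice $(G,M)=(G^0,0)$.

\begin{lemma}[Comparison]\label{lem:compare}
Suppose that for all $c>0$, $s\in\cS$, $a\in\cA_1$ and all $(G,M)$ as above, with $e=Z(G)+M$,
\begin{equation}\label{eq:onestep}
r(s,a)+\gamma\int\widehat V_c(x)\,p(dx|s,a)\le\eta+\E\big[V(s+e)+\ell|e|+\kappa|e|^2\big]+\gamma c\big(\E|M|^2+\sigma^2\big).
\end{equation}
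Then $V_1^*-V_2^*\le H(\eta+\ell\rho_0+\kappa\rho_0^2)$ on $\cS$, where $\rho_0=6\sqrt n\,\beta+\sqrt H\sigma$.
\end{lemma}

\noindent\emph{Proof.} Increasing $\ell$ or $\sigma$ preserves \eqref{eq:onestep}, so by continuity we may assume that both are positive. Put $z=6\sqrt n\,\beta$ and
\[
\psi(v)=\ell(z+\sqrt v)+\kappa(z+\sqrt v)^2,\qquad v_0=H\sigma^2,\qquad c=H\psi'(v_0)>0.
\]
With $v=\E|M|^2$, Minkowski's inequality gives $\E[\ell|e|+\kappa|e|^2]\le\psi(v)$. The function $\psi$ is concave, so $\psi(v)\le\psi(v_0)+(1-\gamma)cv-c\sigma^2$. The right side of \eqref{eq:onestep} is therefore at most
\[
\eta+\psi(v_0)+\E V(s+e)+c\,\E|M|^2 .
\]
Taking the infimum over $(G,M)$ and the supremum over $a$ gives $\cT_1\widehat V_c\le\widehat V_c+\eta+\psi(v_0)$. By \eqref{eq:sandwich}, $D=\sup_{\cS}(V_1^*-\widehat V_c)$ is finite. Hence
\[
V_1^*=\cT_1V_1^*\le\cT_1\widehat V_c+\gamma D\le\widehat V_c+\eta+\psi(v_0)+\gamma D,
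\]
so $D\le H(\eta+\psi(v_0))$. Since $\widehat V_c\le V_2^*$, the claim follows.\done

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
We may assume that the conditional probabilities of $b$ given $J$ are dyadic. To see this, replace them by nearby dyadic probabilities with the same support. Keep the law of $J$ and the law of $(X,Y,N)$ given $(J,b)$, and subtract from $U$ its new conditional mean given $J$. By (ii), the law of $X$ is unchanged. The result is again a substitute satisfying \eqref{eq:offset}. For any $\varepsilon>0$, this can be done at every $(s,a)$ while increasing each of $\eta,\sigma,\beta$ by at most $\varepsilon$. We let $\varepsilon\to0$ at the end.

We verify \eqref{eq:onestep}. Fix $c,s,a$, a substitute, and $(G,M)$. Make the following draws in order, each with fresh randomness.
\begin{enumerate}[nosep]
\item Draw $J$ independently of $(G,M)$.
\item Given $J$, apply Lemma~\ref{lem:round} to $\Phi(J)$, the conditional law of $b$, and the vectors $U(J,\cdot)$. This produces $b$ and $G'$ with $Z(G')=\Phi Z(G)+U$.
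\item Draw $(X,Y,N)$ from its conditional law given $(J,b)$, and set $M'=\Phi M+N$.
\end{enumerate}
The tuple $(J,b,X,Y,N)$ has the law of the substitute. Since $\E[N\mid J,b,M]=0$,
\begin{equation}\label{eq:variance}
\E|M'|^2\le\E|M|^2+\sigma^2 .
\end{equation}
By (ii), the law of $X$ given all earlier draws depends only on $J$. Hence $G'$ is admissible given $(J,X)$, and the conditional law of $(G',M')$ is allowed in \eqref{eq:envelope} at $x=X$. As $Z(G')+M'=\Phi e+U+N$, we obtain
\begin{align}
\E\widehat V_c(X)&\le\E V(X+\Phi e+U+N)+c\,\E|M'|^2\nonumber\\
&\le\E V(Y+\Phi e)+L_V\E|Y-X-U-N|+c\,\E|M'|^2.\label{eq:next}
\end{align}
Given $(J,b,e)$, the vector $Y$ has law $p(\cdot|s,b)$. So \eqref{eq:offset} gives
\begin{equation}\label{eq:carry}
\E\,r(s,b)+\gamma\E V(Y+\Phi e)\le\E\big[V(s+e)+\ell|e|+\kappa|e|^2\big].
\end{equation}
Combining \eqref{eq:variance}--\eqref{eq:carry} with the bound on the bias proves \eqref{eq:onestep}. Lemma~\ref{lem:compare} now gives \eqref{eq:main} with $6\sqrt n$ in place of the minimum.

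For the other branch of the minimum, apply Lemma~\ref{lem:compare} with $(0,\sigma+\beta)$ in place of $(\beta,\sigma)$, so that $Z\equiv0$ and $e=M$. Draw the whole substitute independently of $(G,M)$, and set $G'=G$ and $M'=\Phi M+U+N$. Since $\E[U+N\mid J,M]=0$, we have $\E|M'|^2\le\E|M|^2+(\sigma+\beta)^2$. Inequalities \eqref{eq:next} and \eqref{eq:carry} hold as before. This gives \eqref{eq:main} with $\rho=\sqrt H(\sigma+\beta)$.\done

\subsection*{Proof of the bound for smooth systems}

\noindent\textbf{Proof of Theorem~\ref{thm:smooth}.}
Since $\cA_2\subseteq\cA_1$, we have $V_1^*\ge V_2^*$. Set
\[
\eta=\tfrac12(\kappa_r+L\kappa_F)\delta^2,\qquad \ell=L/H+L\kappa_F\delta,\qquad \kappa=\tfrac12L\kappa_F .
\]
With these constants, $H(\eta+\ell\rho+\kappa\rho^2)$ equals the right side of \eqref{eq:smooth}. We will use the identity
\begin{equation}\label{eq:identity}
L_s+\gamma L(\lambda-1)=L/H .
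\end{equation}
Fix $(s,a)$. Choose a random $b\in\cA_2$, independent of $w$, with $\E b=a$ and $|b-a|\le\delta$. By (S4), $r(s,a)-\E\,r(s,b)\le\kappa_r\delta^2/2$. Put $X=F(s,a,w)$. All derivatives below are evaluated at $(s,a,w)$.

\emph{Nonrandom $F_s$.} Take $J$ constant and
\[
Y=F(s,b,w),\qquad U=(\E F_a)(b-a),\qquad N=(F_a-\E F_a)(b-a),\qquad \Phi=F_s/\lambda .
\]
This is a substitute with $|U|\le g\delta$ and $\E|N|^2\le\nu^2\delta^2$. By (S1), $|Y-X-U-N|\le\kappa_F\delta^2/2$, so its bias is at most $\eta$. By (S1) and (S2),
\[
|F(s+e,b,w)-Y-\Phi e|\le(\lambda-1+\kappa_F\delta)|e|+\tfrac12\kappa_F|e|^2 .
\]
For each value of $b$, the Bellman inequality at $s+e$ gives
\begin{equation}\label{eq:bellshift}
V(s+e)\ge r(s,b)-L_s|e|+\gamma\,\E_wV\big(F(s+e,b,w)\big).
\end{equation}
The last two displays and \eqref{eq:identity} imply \eqref{eq:offset}. Theorem~\ref{thm:main} applies with $\beta=g\delta$ and $\sigma=\nu\delta$.

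\emph{General $F_s$.} We verify \eqref{eq:onestep} with $\beta=0$ and $\sigma=(g+\nu)\delta$. Take $M$, $b$ and $w$ independent, and set
\[
M'=\lambda^{-1}F_sM+F_a(b-a).
\]
The cross term in $\E|M'|^2$ vanishes because $\E b=a$. Thus $\E|M'|^2\le\E|M|^2+\sigma^2$. Taylor's formula and (S2) give
\[
\E|F(s+M,b,w)-X-M'|\le(\lambda-1)\E|M|+\tfrac12\kappa_F(\E|M|^2+\delta^2).
\]
Also $\widehat V_c(X)\le V(X+M')+c|M'|^2$ pointwise, because $Z\equiv0$ and constant vectors are allowed in \eqref{eq:envelope}. Combining these facts with \eqref{eq:identity} and with \eqref{eq:bellshift} at $e=M$ proves \eqref{eq:onestep}. Lemma~\ref{lem:compare} gives the bound with $\rho=\sqrt H(g+\nu)\delta$.\done

\subsection*{Proof of the minimax bound}

A quantizer offers at most $K^T$ action sequences of length $T$ from a given initial state and noise sequence. We choose a target sequence far from all of them and reward the system for following it.

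\begin{lemma}[Volume bound]\label{lem:volume}
Let $\mathcal Q\subset([0,1]^d)^T$ have at most $K^T$ elements, and put $\varepsilon=\sqrt d\,K^{-1/d}/12$. A uniform random $\theta\in([0,1]^d)^T$ satisfies, with probability at least $1/2$,
\begin{equation}\label{eq:far}
\sum_{t<T}|a_t-\theta_t|>T\varepsilon\qquad\text{for all }(a_t)\in\mathcal Q .
\end{equation}
\end{lemma}

\noindent\emph{Proof.} Let $m=dT$. If \eqref{eq:far} fails for a sequence $a$, then $\theta$ lies in the $\ell_1$ ball of radius $mK^{-1/d}/12$ around $a$. This ball has volume $(mK^{-1/d}/6)^m/m!\le2^{-m}K^{-T}$, since $m!\ge(m/3)^m$. Take a union bound over $\mathcal Q$.\done

\begin{lemma}[Burkholder's weak-type inequality~\cite{burkholder}]\label{lem:burk}
If $(f_t)_{t\le T}$ is a real martingale with $f_0=0$, then for every $u>0$,
\[
u\,\mathbb P\Big(\sum_{t<T}(f_{t+1}-f_t)^2>u^2\Big)\le3\,\E|f_T| .
\]
\end{lemma}

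\noindent\textbf{Proof of Theorem~\ref{thm:minimax}.}
The upper bound follows from Theorem~\ref{thm:smooth} and \eqref{eq:grid}. For the lower bound, it suffices to obtain each of the three terms separately. Set
\[
T=\lceil H\rceil,\qquad R_0=1+2T(g+\nu)\sqrt d,\qquad R=\max\{4^TR_0,\ \kappa_rd/L_s\}.
\]
Since $H\ge2$, we have $\gamma^H\ge1/4$. Hence $\gamma^t\ge c_0:=4^{-4}$ for $t<2T\le4H$.

Write the state as $s=(x,y,z)\in\R^{n-2}\times\R\times\R$, and start at the origin. Let
\[
k=\min\{\lfloor(n-2)/d\rfloor,T\}\ge\frac{\min\{n,H\}}{6d}.
\]
Split the first $kd$ coordinates of $x$ into $k$ blocks of size $d$. Let $\Pi$ permute these blocks cyclically and fix the other coordinates, and let $\iota$ embed $\R^d$ as the first block. We use two systems:
\begin{align*}
\text{(I)}\quad&x'=\Pi x+g\,\iota a,&&y'=y/2,&&z'=z+R;\\
\text{(II)}\quad&x'=x+\nu w\,\iota a,&&y'=y/2+Rw,&&z'=z+R,
\end{align*}
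where $w$ is a uniform sign. Both belong to the class defining $\mathcal E(K)$, and neither depends on the quantizer. The coordinate $z$ records time. In (II), $y_t=R2^{1-t}\sum_{j<t}2^jw_j$ records the noise: different histories of length $t<2T$ give values at least $R2^{2-t}\ge R_0$ apart.

Given a target $\theta_0,\dots,\theta_{T-1}$, extend it by zeros. Let $\Gamma$ be the set of all states that this open-loop action sequence can visit, and define
\begin{equation}\label{eq:tracking}
r(s)=-L_s\min\{\operatorname{dist}(s,\Gamma),R_0\}.
\end{equation}
This reward satisfies (S4), and $V_1^*(0)=0$. For any quantized policy, put $\Delta_t=a_t-\theta_t$ and $e_t=x_t-x_t^\theta$, where $x^\theta$ is the target trajectory under the same noise. For $t<2T$ we have $|e_t|\le R_0$, while points of $\Gamma$ with another time or noise history are at distance at least $R_0$ from $s_t$. So $r(s_t)=-L_s|e_t|$, and the policy loses at least
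\begin{equation}\label{eq:loss}
c_0L_s\sum_{t<2T}\E|e_t| .
\end{equation}

\emph{The term in $g$.} Fix a quantizer for (I). By Lemma~\ref{lem:volume}, choose $\theta$ satisfying \eqref{eq:far} for every action sequence that the quantizer allows, and use the reward \eqref{eq:tracking}. Set $e_t=0$ and $\Delta_t=0$ for $t<0$. Since $\Pi^k$ is the identity,
\[
e_{t+k}-e_t=g\sum_{j=t}^{t+k-1}\Pi^{t+k-1-j}\iota\Delta_j .
\]
The summands lie in different blocks, so $|e_{t+k}|+|e_t|\ge gk^{-1/2}\sum_{j=t}^{t+k-1}|\Delta_j|$. Sum over $-k<t<T$. Each index $0\le j<T$ is counted $k$ times, whence
\[
2\sum_{t<2T}|e_t|\ge g\sqrt k\,T\varepsilon .
\]
By \eqref{eq:loss} and $L_sT\ge L$, every quantized policy loses at least $c_0Lg\sqrt k\,\varepsilon/2$.

\emph{The term in $\kappa_r$.} Keep system (I), the quantizer and $\theta$. Let $\vartheta:\R\to[0,1]^d$ interpolate linearly between the values $\vartheta(tR)=\theta_t$, $0\le t<T$, and be constant on either side of this range. Use the reward
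\[
r(s,a)=-\tfrac12\kappa_r|a-\vartheta(z)|^2 .
\]
Its Lipschitz constant in $s$ is at most $\kappa_rd/R\le L_s$, so (S4) holds. Again $V_1^*(0)=0$. By \eqref{eq:far} and the Cauchy--Schwarz inequality, $\sum_{t<T}|\Delta_t|^2>T\varepsilon^2$. Every quantized policy therefore loses at least $c_0\kappa_rH\varepsilon^2/2$.

\emph{The term in $\nu$.} Assume $\nu>0$ and fix a quantizer for (II). Each noise sequence of length $T$ allows at most $K^T$ action sequences. By Lemma~\ref{lem:volume} and averaging, a single $\theta$ satisfies \eqref{eq:far} for at least half of the noise sequences. Use the reward \eqref{eq:tracking}. Under any quantized policy,
\[
e_t=\nu\sum_{j<t}w_j\,\iota\Delta_j
\]
is a martingale supported on $d$ coordinates. Put $u=\nu\sqrt T\varepsilon$. With probability at least $1/2$ we have $\sum_{t<T}|e_{t+1}-e_t|^2>u^2$, and then some coordinate contributes more than $u^2/d$. Applying Lemma~\ref{lem:burk} to each coordinate gives
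\[
\frac12\le\frac{3\sqrt d}{u}\sum_{i=1}^d\E|e_{T,i}|\le\frac{3d}{u}\,\E|e_T| .
\]
By Jensen's inequality, $\E|e_t|\ge\E|e_T|\ge u/(6d)$ for $T\le t<2T$. So \eqref{eq:loss} is at least $c_0L\nu\sqrt H\,\varepsilon/(6d)$.

Since $\varepsilon=\sqrt d\,K^{-1/d}/12$, the largest of these three lower bounds is at least the right side of \eqref{eq:minimax} times a positive constant depending only on $d$.\done

\end{document}
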